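# Horseshoe Predictive Inference over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horseshoe predictive density is asymptotically minimax for a sparse Gaussian sequence when the past and future samples have comparable sizes. We ask how far ahead this remains true. With $s$ signals among $n$ coordinates and $m$ future replicates, the minimax Kullback–Leibler risk is asymptotic to $\frac{m}{m+1}s\log(n/s)+\frac s2\log(1+m)$. We show that the Horseshoe pays the second term exactly twice, even under the best fixed scale, hyperprior or empirical Bayes rule. For local scales with tail index $\gamma\in(0,2)$, the factor is $1+\gamma$. For the hierarchical Horseshoe we give an explicit formula for the risk at every sparse vector, with an error that does not depend on $m$. It shows that this prior is adaptively and exactly minimax, with no theta-min condition, if and only if $m=(n/s)^{o(1)}$. For strong signals, the excess risk already appears at $m\asymp\log(n/s)$. Finally, we show that a continuous prior which learns the shape of the Horseshoe, instead of its scale, is exactly minimax for all sparsity levels and horizons at once.

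## 1 Introduction

In the sparse Gaussian prediction problem, an observation $Y\sim N_n(\theta,I_n)$ is used to build a density $\hat p(\cdot\mid Y)$ for an independent vector $\tilde Y\sim N_n(\theta,rI_n)$. The mean lies in $\Theta_n(s)=\{\theta:\|\theta\|_0\le s\}$. Writing $p_\theta$ for the density of $\tilde Y$, the Kullback–Leibler (KL) risk and its maximum are
$$
\rho_n(\theta,\hat p)=\mathbb E_\theta\log\frac{p_\theta(\tilde Y)}{\hat p(\tilde Y\mid Y)},\qquad \bar\rho(\hat p)=\sup_{\theta\in\Theta_n(s)}\rho_n(\theta,\hat p).
$$
By sufficiency, predicting $m$ further copies of $Y$ is the case $r=1/m$. For a Bayes rule, the risk is also the cumulative regret of predicting these copies one at a time. We call $m=1/r$ the *horizon*, and write
$$
v=\frac1{1+m},\qquad \varepsilon=\sqrt v,\qquad T=\log\frac1\varepsilon=\frac12\log(1+m),\qquad L=\log\frac ns .
$$
Unless stated otherwise, limits are taken as $n/s\to\infty$, along arbitrary sequences with $s\ge1$ and $m$ bounded away from zero. In this range,
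$$
\mathcal R:=\inf_{\hat p}\bar\rho(\hat p)\sim s\{(1-v)L+T\}.\tag{1.1}
$$
The first term is the cost of locating the signals, found for fixed $r$ by Mukherjee and Johnstone (2015). The second is the classical cost of learning $s$ parameters (Clarke and Barron, 1990). We use (1.1) only as a benchmark. It follows from Appendix A.1 and Theorem 4.1.

Bayesian theory for this problem has concentrated on fixed $r$. Mukherjee and Johnstone (2022) obtain exact minimaxity with priors that have an atom at zero, and Ročková (2023) obtains adaptive rates for hierarchical spike-and-slab priors. Our starting point is Zhai and Ročková (2026), who study the Horseshoe prior of Carvalho, Polson and Scott (2010),
$$
\theta_i\mid\lambda_i,\tau\sim N(0,\tau^2\lambda_i^2),\qquad \lambda_i\sim C^+(0,1).\tag{1.2}
$$
They establish exact minimaxity for $\tau=(s/n)L^\alpha$ with $0\le\alpha<1/2$. For unknown $s$ they give $\tau$ an exponential hyperprior, and bound the risk by $Cs\sqrt L$ under a theta-min condition.

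Other work suggests that a longer horizon should be harmless. Carvalho, Polson and Scott (2010) show that the pole at the origin lowers the cumulative KL risk at a null coordinate. In point estimation, a range of polynomial tails gives the same minimax constant (Ghosh and Chakrabarti, 2017), and Wakayama (2026) proves sharp minimaxity and oracle properties when $\tau$ is learned. The tail does enter the contraction bounds of Song (2020), and Han (2026) compares global-local priors at higher order. These estimation results calibrate the prior to a single noise level. Prediction over a long horizon requires one prior to serve at every noise level between $1$ and $\varepsilon$.

Our first result is that a global scale cannot do this optimally. The calibration $\tau=s/n$ is minimax precisely when $m=o(L^3)$. The best maximum risk over all ways of choosing $\tau$ is asymptotic to
$$
s\{(1-v)L+2T\}.
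$$
The factor two is one plus the tail index of the Cauchy law. A corresponding lower bound holds for every continuous global-local prior with a finite fractional moment.

We next compute the risk of the hierarchical Horseshoe at every sparse vector and every horizon, up to an error $O(s\sqrt L)$. At fixed $r$, this gives exact adaptive minimaxity over all of $\Theta_n(s)$. At long horizons, it shows that the doubling occurs at every fixed sparse vector. For strong signals we also find the exact transition from $sT$ to $2sT$.

The loss is not caused by the absence of an atom at zero. It disappears if the hyperprior is moved from the scale of the Horseshoe to a shape parameter. It also disappears if one gives up Bayesian coherence and rescales the prior as data accumulate.

Section 2 treats fixed and arbitrarily tuned scales, Section 3 the hierarchical prior, and Section 4 the two remedies. Proofs are in the appendices.

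## 2 Separable Horseshoe Prior

We work with a class of priors that makes the role of the tail visible. It is described on the logarithmic scale, as in Schmidt and Makalic (2018).

**Assumption 2.1.** Given $\tau$ and $\lambda_i$, $\theta_i\sim N(0,\tau^2\lambda_i^2)$ independently. The $\log\lambda_i$ are i.i.d. with a log-concave density $f$. For some $\gamma\in(0,2)$, $e^{\gamma u}f(u)\to c_f\in(0,\infty)$ as $u\to\infty$.

The Horseshoe has $f(u)=1/(\pi\cosh u)$, $\gamma=1$ and $c_f=2/\pi$. The class also contains the Strawderman–Berger prior, the Student $t_\gamma$ priors, and the beta-prime mixtures of Armagan, Dunson and Clyde (2011) with tail index below two. Constants $c,C$ may depend on the local law, but not on $n$, $s$, $m$ or $\theta$.

### 2.1 The Horizon as a Change of Scale

For a prior $\pi$ on $\mathbb R^n$, let $D_\varepsilon(\theta)$ be the KL divergence from $N(\theta,\varepsilon^2I)$ to $\pi*N(0,\varepsilon^2I)$. The statistic $W=v(Y+\tilde Y/r)\sim N(\theta,vI)$ is sufficient for $(Y,\tilde Y)$. This gives the decomposition of George, Liang and Xu (2006),
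$$
\rho_n(\theta,\hat p_\pi)=D_\varepsilon(\theta)-D_1(\theta).\tag{2.1}
$$

Put $\eta=\tau^\gamma$. Let $q_\eta$ be the marginal density of $Y_i$, and let $d_\eta(x)$ be the KL divergence from $N(x,1)$ to $q_\eta$. Dividing $W$ by $\varepsilon$ shows that the univariate risk of the fixed-scale rule $\hat p_\tau$ is
$$
\rho(x,\hat p_\tau)=d_{\eta'}(x/\varepsilon)-d_\eta(x),\qquad \eta'=\eta e^{\gamma T}.\tag{2.2}
$$
Define
$$
w(x)=(1+x^2)^{-(1+\gamma)/2},\qquad \ell=-\log w,\qquad c_*=c_f\int_0^\infty x^\gamma\phi(x)\,dx,
$$
where $\phi$ is the standard normal density.

**Lemma 2.1.** Under Assumption 2.1, uniformly in $x\in\mathbb R$ and $0<\eta\le1$,
$$
d_\eta(x)=\min\Big\{\frac{x^2}2,\ \log\frac1\eta+\ell(x)\Big\}+O\big(\sqrt{\log(e/\eta)}\big).\tag{2.3}
$$
Moreover, as $\eta\to0$,
$$
d_\eta(0)\sim\frac{2c_*}{\gamma}\,\eta\,\{2\log(1/\eta)\}^{-\gamma/2}.\tag{2.4}
$$

*Proof.* See Appendix A.3.

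For the Horseshoe, the order in (2.4) is familiar from the analysis of the marginal likelihood by van der Pas, Szabó and van der Vaart (2017).

The lemma explains the results below. The parameter $\eta$ acts as a proportion of signals, and by (2.2) this proportion grows by the factor $e^{\gamma T}$ over the horizon. To end near $s/n$, it must start near $e^{-\gamma T}s/n$. Each signal not yet detected then costs an extra $\gamma T$.

### 2.2 Horizon of the Oracle Calibration

**Theorem 2.1.** Take the Horseshoe prior with $\tau=(s/n)L^\alpha$, where $0\le\alpha<3/2$. If $m/L^{3-2\alpha}\to a\in[0,\infty]$, then
$$
\frac{\bar\rho(\hat p_\tau)}{\mathcal R}\longrightarrow 1+\frac{2\sqrt a}{\pi^{3/2}} .
$$

*Proof.* See Appendix B.1.

**Remark 2.1.** At fixed $r$, this extends exact minimaxity from the range $\alpha<1/2$ of Zhai and Ročková (2026) to $\alpha<3/2$. It also shows that each of these calibrations loses even the minimax rate beyond a polylogarithmic horizon.

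### 2.3 Exact Price of a Global Scale

A *tuning rule* is a probability kernel $Q(d\tau\mid y)$ on $[0,\infty)$, which may depend on $n$, $s$ and $m$. It defines
$$
\hat p_Q(\cdot\mid y)=\int\hat p_\tau(\cdot\mid y)\,Q(d\tau\mid y).
$$
This covers every fixed scale, every empirical Bayes estimate of $\tau$, and every hyperprior with a proper posterior. The following is our first main theorem.

**Theorem 2.2.** Under Assumption 2.1,
$$
\inf_Q\bar\rho(\hat p_Q)\sim s\{(1-v)L+(1+\gamma)T\},
$$
and the fixed scale $\tau=\varepsilon(s/n)^{1/\gamma}$ attains this value. In particular, some tuning rule is asymptotically minimax if and only if $T=o(L)$.

*Proof.* See Appendix B.2.

**Remark 2.2.** For the Horseshoe with $m=(n/s)^a$, the best risk ratio is $(2+2a)/(2+a)$. When $T\ge\sqrt L$, the proof gives the same lower bound even if $\tau$ is chosen after seeing $\tilde Y$.

The lower bound needs very little structure when the global scale is bounded.

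**Theorem 2.3.** Let $\theta_i=\tau\xi_i$, where the $\xi_i$ are i.i.d. from a fixed symmetric law with $\mathbb P(\xi_i=0)=0$ and $\mathbb E|\xi_i|^\gamma<\infty$ for some $\gamma>0$. If $T\to\infty$ and $T=o(n/s)$, then every tuning rule supported on $[0,1]$ satisfies
$$
\bar\rho(\hat p_Q)\ge(1+\gamma-o(1))\,sT .
$$

*Proof.* See Appendix B.3.

**Remark 2.3.** When $L\ll T\ll n/s$, the risk ratio of such rules is therefore asymptotically at least two for the Horseshoe+ of Bhadra et al. (2017). It diverges for the Laplace prior. A prior of this form can be minimax at all horizons only if its local law has no finite moment of positive order.

## 3 Adaptiveness to Unknown Sparsity and Horizon

We now give $\eta=\tau^\gamma$ the density $ne^{-n\eta}$, and denote the Bayes predictive density by $\hat p_{\rm H}$. For the Horseshoe, this is the hierarchical prior of Zhai and Ročková (2026). It involves neither $s$ nor $m$.

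Its risk is governed by a penalized least squares criterion. Let $\mathrm{pen}(k)=k\log(en/k)$ with $\mathrm{pen}(0)=0$, and set
$$
K(\theta)=\min_{A\subseteq\{1,\dots,n\}}\Big\{\frac12\sum_{i\notin A}\theta_i^2+\sum_{i\in A}\ell(\theta_i)+\mathrm{pen}(|A|)\Big\}.
$$
The last term is of the type studied by Abramovich et al. (2006). The middle term charges each selected coordinate for its magnitude.

**Theorem 3.1.** Under Assumption 2.1, there is a constant $C$ such that, for all $n/s\ge C$, all $m>0$ and all $\theta\in\Theta_n(s)$,
$$
\big|\rho_n(\theta,\hat p_{\rm H})-\{K(\theta/\varepsilon)-K(\theta)+\gamma T\}\big|\le Cs\sqrt L .
$$
Consequently,
$$
\bar\rho(\hat p_{\rm H})=(1-v)sL+\{(1+\gamma)s+\gamma\}T+O(s\sqrt L).\tag{3.1}
$$

*Proof.* See Appendix C.1.

**Remark 3.1.** By (3.1), the hierarchical Horseshoe is exactly minimax over the whole of $\Theta_n(s)$ if and only if $m=(n/s)^{o(1)}$. No condition on signal strength is needed, and $s$ may be bounded. If $s\to\infty$, it also matches the best tuning rule of Theorem 2.2 at every horizon.

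For strong signals, the natural benchmark is an oracle who knows the support. Using a flat prior on that support, the oracle has risk $sT$. Define
$$
\kappa=\frac{2c_*}{\gamma}(2L)^{-\gamma/2}.
$$

**Theorem 3.2.** Suppose Assumption 2.1 holds, $s\to\infty$, and $c_0>1$ is fixed. Uniformly over vectors with exactly $s$ nonzero entries, each at least $c_0\sqrt{2L}$ in absolute value,
$$
\rho_n(\theta,\hat p_{\rm H})\sim s\{T+\log(1+\kappa e^{\gamma T})\}.
$$
For the Horseshoe this reads
$$
\rho_n(\theta,\hat p_{\rm H})\sim\frac s2\log(1+m)+s\log\bigg(1+\sqrt{\frac{4(1+m)}{\pi^3L}}\bigg).
$$

*Proof.* See Appendix C.2.

**Remark 3.2.** For these vectors and fixed $r$, Theorem 3.2 replaces the bound $Cs\sqrt L$ of Zhai and Ročková (2026) by the oracle value $\frac s2\log(1+1/r)$. Their bound requires signals above $c\sqrt{2\log n}$ with $c>\sqrt6$. The fixed-$r$ case is a predictive counterpart of the oracle result of Wakayama (2026), who identified the balance between the exponential hyperprior and the likelihood cost of the null coordinates. Over a long horizon this balance reverses, at $m\approx\pi^3L/4$. The null coordinates then force $\tau$ down in proportion to the noise level, and every signal pays for the decrease.

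The doubling also occurs in fixed dimension, where it has a sharp cutoff.

**Proposition 3.1.** Take the hierarchical Horseshoe. Fix $n$ and a vector $\theta$ with exactly $s$ nonzero entries, $0\le s\le n$. As $m\to\infty$,
$$
\rho_n(\theta,\hat p_{\rm H})=\tfrac12\min(2s+1,\,n)\log m+O(\log\log m),
$$
where the implied constant depends on $n$ and $\theta$.

*Proof.* See Appendix C.3.

**Remark 3.3.** In the language of Watanabe (2009), the learning coefficient is $\frac12\min(2s+1,n)$, compared with $s/2$ for a point-mass spike-and-slab prior. Once half of the coordinates are nonzero, the Horseshoe has the same leading regret as a Gaussian prior.

## 4 Restoring Minimaxity

At $\tau=1$, the Horseshoe gives the weight $\lambda_i^2/(1+\lambda_i^2)$ a $\mathrm{Beta}(\frac12,\frac12)$ law. We keep $\tau=1$ and move the exponential hyperprior to the first shape parameter:
$$
\theta_i\mid\sigma_i\sim N(0,\sigma_i^2),\qquad \frac{\sigma_i^2}{1+\sigma_i^2}\,\Big|\,\beta\ \overset{\rm iid}\sim\ \mathrm{Beta}(\beta,\tfrac12),\qquad \pi(\beta)=ne^{-n\beta}.\tag{4.1}
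$$
Encoding sparsity in a small shape parameter is an established idea (Bhattacharya et al., 2015; Bai and Ghosh, 2019). Long horizons separate it from encoding sparsity in a scale. Let $\hat p_{\rm S}$ be the Bayes predictive density under (4.1).

**Theorem 4.1.** There is a universal constant $C$ such that, for all $n/s\ge C$ and all $m>0$,
$$
\bar\rho(\hat p_{\rm S})\le s\{(1-v)L+T\}+Cs\{\sqrt L+\log(2+T)\}.
$$
Thus one continuous prior, depending on neither $s$ nor $m$, is asymptotically minimax at every horizon.

*Proof.* See Appendix D.1.

A second remedy keeps the Horseshoe and rescales $\tau$ with the sample size, as recommended for estimation by Piironen and Vehtari (2017). Let $m=2^J-1$. For $j=0,\dots,J-1$, predict the next $2^j$ replicates from the first $2^j$ using the Horseshoe with $\tau_j=2^{-j/2}s/n$. Let $\hat p_{\rm R}$ be the product of these predictive densities.

**Proposition 4.1.** Uniformly in $J\ge1$, $\bar\rho(\hat p_{\rm R})\sim\mathcal R$.

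*Proof.* See Appendix D.2.

**Remark 4.1.** By Theorem 2.2, no single hyperprior on $\tau$ reproduces this performance. For the Horseshoe, the extra $sT$ is the price of keeping the same prior throughout.

## 5 Concluding Remarks

The Horseshoe has three critical horizons. Its hierarchical version begins to depart from the support oracle at $m\asymp\log(n/s)$. The calibration $\tau=s/n$ stops being minimax at $m\asymp\log^3(n/s)$. Every tuning rule stops being minimax once $m$ is a positive power of $n/s$. In each case the cause is that one scale controls both the width of the spike and the mass of the tail.

Our exact constants assume known variance and tail index below two. We have not characterized which local laws without finite moments are minimax at all horizons, and we have not treated approximately sparse classes.

## Appendix A Auxiliary Results

We repeatedly use the following resolvability bound (Barron, 1998). For any set $I$,
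$$
\mathrm{KL}\Big(P\,\Big\|\int P_a\,\pi(da)\Big)\le-\log\pi(I)+\sup_{a\in I}\mathrm{KL}(P\|P_a).\tag{A.1}
$$
It follows by restricting the mixture to $I$ and using convexity.

### A.1 Lower Bound in (1.1)

Take $s$ blocks of size $\lfloor n/s\rfloor$. Independently in each block, place one signal at a uniform position. Give it the value $t+u$, where $u$ is uniform on $[0,1]$ and $t=\varepsilon(\sqrt{2L}+2L^{1/4})$. The Bayes risk is the difference of mutual informations $I(\theta;W)-I(\theta;Y)$, which is additive over blocks.

In one block, thresholding $W/\varepsilon$ at $\sqrt{2L}+L^{1/4}$ identifies the position with error probability at most $2e^{-\sqrt L/2}$. By Fano's inequality, $W$ carries information at least $L-C$ about the position. Given the position, it carries information at least $T-C$ about $u$, since adding noise to $u$ cannot reduce its differential entropy.

The information in $Y$ is at most $(t+1)^2/2\le vL+CL^{3/4}$ per block. Hence
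$$
\mathcal R\ge s\{(1-v)L+T-CL^{3/4}\}.\tag{A.2}
$$

### A.2 Bounds on the Marginal Density

Let $z(\tau)=\mathbb E(1+\tau^2\lambda^2)^{-1/2}$ and $q_0=\phi$.

**Lemma A.1.** Under Assumption 2.1:

(a) $q_{\eta_1}\le e^{C(\eta_2-\eta_1)}q_{\eta_2}$ for $0\le\eta_1\le\eta_2$.

(b) $z(\tau)\phi\le q_\eta\le z(\tau)\phi(0)$. Also, $z(\tau)\le C\tau^{-c}$, and $\log z$ is concave in $\log\tau$.

(c) There are positive continuous functions $w_\pm$, both asymptotic to $c_*w$ at infinity, such that $q_\eta\le\phi+\eta w_+$ for all $\eta$, and $q_\eta\ge\eta w_-$ for $\eta\le1$.

*Proof.* The function $F(u)=e^{\gamma u}f(u)$ is log-concave with a positive finite limit, so it increases to $c_f$. Hence $\sigma=\tau\lambda$ has density at most $c_f\eta\sigma^{-1-\gamma}$. The density of $\theta_i$ is
$$
\pi_\tau(t)=\eta|t|^{-1-\gamma}G(|t|/\tau),\qquad G(x)=\int_0^\infty u^\gamma\phi(u)F(\log(x/u))\,du,
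$$
where $G$ is positive and increases to $c_*$. We also have
$$
q_\eta(y)=\mathbb E\big[(1+\sigma^2)^{-1/2}\phi\big(y/\sqrt{1+\sigma^2}\big)\big].\tag{A.3}
$$

(a) By (A.3), $q_\eta(y)/q_\eta(0)$ is the mean of the increasing function $\sigma\mapsto e^{-y^2/(2+2\sigma^2)}$, when $u=\log\sigma$ has density proportional to $(1+e^{2u})^{-1/2}f(u-\log\tau)$. This family has a monotone likelihood ratio in $\tau$, because $f$ is log-concave. Thus $q_\eta(y)/q_\eta(0)$ is nondecreasing in $\eta$, and it suffices to treat $y=0$. There,
$$
-\tau z'(\tau)=\mathbb E\,\sigma^2(1+\sigma^2)^{-3/2}\le\min\{z(\tau),C\eta\}.
$$
Using the second bound for $\eta\le1$ and the first for $\eta>1$ gives $-d\log z/d\eta\le C$.

(b) The first claim follows from (A.3). Next, $z(\tau)\le\mathbb P(\lambda\le\tau^{-1/2})+\tau^{-1/2}$, and a log-concave density has an exponentially bounded left tail. Finally, $u\mapsto z(e^u)$ is a convolution of log-concave functions.

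(c) By symmetry,
$$
q_\eta(y)-\phi(y)=\int\{\tfrac12\phi(y-t)+\tfrac12\phi(y+t)-\phi(y)\}\pi_\tau(t)\,dt .
$$
For $|t|\le1$ the bracket is at most $Ct^2e^{-y^2/4}$. Since $\gamma<2$, we may take
$$
w_+(y)=Ce^{-y^2/4}+c_*\int_{|t|>1}\phi(y-t)|t|^{-1-\gamma}dt .
$$
For $\tau\le1$ we have $G(|t|/\tau)\ge G(|t|)$, so we may take $w_-(y)=\int_{|t|>1}\phi(y-t)|t|^{-1-\gamma}G(|t|)\,dt$. ∎

### A.3 Proof of Lemma 2.1

By Lemma A.1(a) and (c), $q_\eta\asymp\max(\phi,\eta w)$ for $\eta\le1$. Put $l=\log(1/\eta)$ and
$$
k_l(x)=\min\{x^2/2,\ l+\ell(x)\}.
$$
Then $-\log q_\eta=k_l+O(1)$. The quadratic branch is active only when $x^2\le C(1+l)$, and $\ell'$ is bounded. So $k_l$ is $C\sqrt{1+l}$-Lipschitz, which proves (2.3).

We prove (2.4) both for $d_\eta(0)$ and for $H(\eta)=-2\log\int\sqrt{\phi q_\eta}$. The quantities $d_\eta(0)$ and $2(1-e^{-H(\eta)/2})$ have the form $\int\phi\,\psi(q_\eta/\phi-1)$, with
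$$
\psi(x)=x-\log(1+x)\quad\text{and}\quad\psi(x)=(\sqrt{1+x}-1)^2
$$
respectively. Both functions satisfy $0\le\psi(x)\le C\min(|x|,x^2)$ for $x\ge-1/2$, and $\psi(x)\sim x$ as $x\to\infty$. For small $\eta$, Lemma A.1 gives $q_\eta\ge\phi/2$ and $|q_\eta-\phi|\le C\eta w$.

Let $\zeta=\sqrt{2l}$, fix $\delta\in(0,1/2)$, and split the integral into three regions.

- The region $|y|\le(1-\delta)\zeta$ contributes at most $C\eta^{2-(1-\delta)^2}=o(\eta\zeta^{-\gamma})$.
- The region $(1-\delta)\zeta<|y|\le(1+\delta)\zeta$ contributes at most $C\delta\eta\zeta^{-\gamma}$.
- On $|y|>(1+\delta)\zeta$, uniformly, $\phi=o(\eta w)$ and $q_\eta\sim c_*\eta w$. The contribution is asymptotic to $(2c_*/\gamma)\eta\{(1+\delta)\zeta\}^{-\gamma}$.

Letting $\delta\to0$ finishes the proof. ∎

### A.4 The Null Coordinates

Define the increasing function $h$ by $h(\eta)=\eta\{\log(e/\eta)\}^{-\gamma/2}$ for $\eta\le1$ and $h(\eta)=\log(e\eta)$ for $\eta\ge1$. Then
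$$
d_\eta(0)\ge H(\eta)\ge c\,h(\eta)\qquad(\eta>0).\tag{A.4}
$$
The first inequality is Jensen's. The second holds for small $\eta$ by Appendix A.3, and for large $\eta$ because $\int\sqrt{\phi q_\eta}\le C\sqrt{z(\tau)}$. In between, it holds because $H$ is positive and continuous.

Let $\Lambda(\eta)=\prod q_\eta(Z_i)/\phi(Z_i)$, where the product is over $n-s$ independent standard normal variables. For $n\ge2s$, (A.4) gives a constant $c_1>0$ with
$$
\mathbb E\sqrt{\Lambda(\eta)}=e^{-(n-s)H(\eta)/2}\le e^{-2c_1nh(\eta)}.
$$
We control $\Lambda$ uniformly by summing square roots, as in Walker (2004).

**Lemma A.2.** For $n/s$ large, there is a random variable $U$ with $\mathbb E\sqrt U\le L^{Cs}$ such that
$$
\sup_{\eta\ge0}\Big(1+\frac{n\eta}s\Big)^se^{c_1nh(\eta)}\Lambda(\eta)\le U,\qquad \int_0^\infty\Big(1+\frac{n\eta}s\Big)^s\Lambda(\eta)\,n\,d\eta\le U .
$$
In addition,
$$
\sum_{j>sL^3}(1+j/s)^{s/2}e^{-c_1nh(j/n)}\le e^{-s}.\tag{A.5}
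$$

*Proof.* Lemma A.1(a) gives $\Lambda(\eta)\le C\Lambda(j/n)$ for $\eta\in[(j-1)/n,j/n]$. So we may take
$$
U=C\sum_{j\ge1}(1+j/s)^se^{c_1nh(j/n)}\Lambda(j/n).
$$
Subadditivity of the square root gives
$$
\mathbb E\sqrt U\le C\sum_{j\ge1}(1+j/s)^{s/2}e^{-c_1nh(j/n)} .
$$
The terms with $j\le sL^3$ sum to at most $L^{Cs}$.

If $sL^3<j\le n$, then $nh(j/n)\ge j/(1+L)\ge\frac12s(j/s)^{2/3}$. If $j>n$, then $nh(j/n)\ge n\log(1+j/s)/(1+L)$. In both cases $c_1nh(j/n)\ge5s\log(1+j/s)$ once $n/s$ is large. The sum in (A.5) is therefore at most
$$
L^{-7s}\sum_{j\ge1}(1+j/s)^{-2}\le sL^{-7s}\le e^{-s}.\qquad∎
$$

## Appendix B Proofs for Section 2

### B.1 Proof of Theorem 2.1

We first show that, under Assumption 2.1, if $\eta'\le1$ and $l=\log(1/\eta)$, then
$$
\bar\rho(\hat p_\tau)=s\{(1-v)l+T+O(\sqrt{1+l})\}+(n-s)\{d_{\eta'}(0)-d_\eta(0)\}.\tag{B.1}
$$
By additivity, (2.2) and (2.3), it suffices to maximize $k_{l-\gamma T}(x/\varepsilon)-k_l(x)$. We use $\ell(x/\varepsilon)\le\ell(x)+(1+\gamma)T$.

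If $k_l(x)=l+\ell(x)$, the difference is at most $T$. Otherwise $k_l(x)=x^2/2\le C(1+l)$. Averaging the two branches with weights $v$ and $1-v$ then gives
$$
k_{l-\gamma T}(x/\varepsilon)\le x^2/2+(1-v)\{l+T+\ell(x)\}.
$$
Conversely, at $x^2=2vl+2$ we have $k_{l-\gamma T}(x/\varepsilon)\ge l+T$ and $k_l(x)\le vl+1$. This proves (B.1).

Now take the Horseshoe, for which $\eta=\tau$ and $\sqrt2\,c_*=2\pi^{-3/2}$. By (2.4), $nd_\eta(0)=O(sL^{\alpha-1/2})=o(sL)$.

**Case $a<\infty$.** Here $T=O(\log L)$ and $l\sim\log(1/\eta')\sim L$. The first term of (B.1) is asymptotic to $\mathcal R$, and
$$
\frac{nd_{\eta'}(0)}{sL}\sim\frac2{\pi^{3/2}}L^{\alpha-3/2}\sqrt{1+m}\to\frac{2\sqrt a}{\pi^{3/2}} .
$$
The result follows, since $\mathcal R\asymp sL$ always in this case, and $\mathcal R\sim sL$ when $a>0$.

**Case $a=\infty$.** By (A.4), the risk at $\theta=0$ is at least $cnh(\eta')-o(sL)$. Put $y=e^TL^{\alpha-3/2}\to\infty$. If $\eta'\le1$, then $nh(\eta')\ge csLy$, while $L+T\le CL+\log y$. If $\eta'>1$, then $nh(\eta')=n\log(e\eta')$, while $L+T\le2L+\log\eta'$. In both cases the ratio to $\mathcal R$ diverges. ∎

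### B.2 Proof of Theorem 2.2

For the upper bound, apply (B.1) with $\eta'=s/n$ and $l=L+\gamma T$. The null term is $o(s)$ by (2.4).

For the lower bound, (A.2) suffices when $T<\sqrt L$. Assume $T\ge\sqrt L$. Let $\theta_i=1$ on a set $S$ of size $s$, and $\theta_i=0$ elsewhere. Write $X=W/\varepsilon=\theta/\varepsilon+Z$, and form $\Lambda$ from $(Z_i)_{i\notin S}$. By sufficiency and Lemma A.1(b),
$$
\frac{\hat p_\tau(\tilde Y\mid Y)}{p_\theta(\tilde Y)}=\prod_{i=1}^n\frac{q_{\eta'}(X_i)}{\phi(Z_i)}\,\frac{\phi(Y_i-\theta_i)}{q_\eta(Y_i)}\le V\,z(\tau)^{-n}\Lambda(\eta')\prod_{i\in S}q_{\eta'}(X_i).\tag{B.2}
$$
Here $V=\prod_{i\in S}\phi(Y_i-1)/\{\phi(Z_i)\phi(Y_i)\}$, so $\mathbb E\log V=O(s)$.

Put $B=\prod_{i\in S}q_{s/n}(X_i)$. Since $e^{2T}/2\ge L+\ell(e^T)$ eventually, (2.3) gives
$$
-\mathbb E\log B=s\{L+(1+\gamma)T+O(\sqrt L)\}.
$$

**Small scale: $\tau\le\sqrt\varepsilon$.** Lemma A.1(a) gives $z(\tau)^{-n}\le e^{Cn\eta}$. Eventually $Cn\eta\le Cs+c_1nh(\eta')$, as the following three cases show.

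- If $\eta'\le s/n$, then $n\eta\le s$.
- If $s/n<\eta'\le1$, then $\eta\le\varepsilon^\gamma(1+L)h(\eta')$, and $\varepsilon^\gamma L\to0$.
- If $\eta'>1$, then $\eta\le\varepsilon^{\gamma/2}h(\eta')$.

Lemma A.1 also gives $q_{\eta'}\le C(1+n\eta'/s)\,q_{s/n}$. By Lemma A.2, (B.2) is at most $VBC^sU$.

**Large scale: $\tau>\sqrt\varepsilon$.** By the concavity in Lemma A.1(b),
$$
\frac{z(\tau/\varepsilon)}{z(\tau)}\le\frac{z(\varepsilon^{-1/2})}{z(\varepsilon^{1/2})}\le C\varepsilon^c .
$$
Using $q_{\eta'}\le z(\tau/\varepsilon)\phi(0)$, we bound (B.2) by $VBU_1$, where
$$
U_1=(C\varepsilon^c)^n\,B^{-1}\exp\Big(\frac12\sum_{i\notin S}Z_i^2\Big).
$$
Since $1/q_{s/n}(x)\le Ce^L(1+x^2)^{3/2}$, we eventually have
$$
\mathbb E\sqrt{U_1}\le(C\varepsilon^c)^{n/2}e^{s(L+3T)/2}\le1 .
$$

**Conclusion.** For every $\tau$, (B.2) is at most $VB(C^sU+U_1)$. The same bound therefore holds for every mixture over $\tau$. By Jensen's inequality,
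$$
\mathbb E\log(C^sU+U_1)\le2\log\big(C^{s/2}\mathbb E\sqrt U+1\big)\le Cs\log L .
$$
Hence $\rho_n(\theta,\hat p_Q)\ge s\{L+(1+\gamma)T-C\sqrt L\}$. ∎

### B.3 Proof of Theorem 2.3

Fix $S$ of size $s$. Draw $\theta_i$ independently and uniformly from $[1,2]$ for $i\in S$, and set the other entries to zero. Let $p^*$ be the corresponding Bayes predictive density. The average risk of $\hat p_Q$ is
$$
I(\theta;\tilde Y\mid Y)+\mathbb E\,\mathrm{KL}\{p^*(\cdot\mid Y)\,\|\,\hat p_Q(\cdot\mid Y)\}.\tag{B.3}
$$
As in Appendix A.1, the first term is at least $s(T-C)$.

Fix $\delta\in(0,1)$. Let $E$ be the event that $\tilde Y_i\ge1/2$ for at least $(1-\delta)s$ indices in $S$, and $|\tilde Y_i|\le2\sqrt r$ for at least half of the other indices. By Markov's inequality and the law of large numbers, $\mathbb P_\theta(E)\to1$ uniformly over these $\theta$. Thus $p^*(E\mid Y)\to1$ uniformly in $Y$.

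We now bound $\hat p_\tau(E\mid Y)$. Given $Y_i=y$ and $\tau\le1$, the posterior of $|\theta_i|$ is its prior tilted by $\cosh(yt)e^{-t^2/2}$. The normalizing constant is at least $\mathbb Ee^{-\xi_1^2/2}>0$. This posterior is stochastically smallest at $y=0$.

If $\tau\ge C_0\sqrt r$, the predictive probability of $|\tilde Y_i|\le2\sqrt r$ is therefore at most
$$
C\,\mathbb P(|\xi_1|\le5/C_0)+\mathbb P(|N(0,1)|>3).
$$
This is below $1/100$ for a large constant $C_0$. A union bound gives $\hat p_\tau(E\mid Y)\le5^{-(n-s)}$, which is eventually below $\varepsilon^{\gamma s}$ because $sT=o(n)$.

If $\tau<C_0\sqrt r$, the predictive probability of $\tilde Y_i\ge1/2$ is at most
$$
Ce^{Y_i^2/2}\,\mathbb P(\tau|\xi_1|\ge1/4)+e^{-1/(32r)}\le Ce^{Y_i^2/2}\varepsilon^\gamma .
$$

In both cases $\hat p_\tau(E\mid Y)\le C^se^{\|Y_S\|^2/2}\varepsilon^{(1-\delta)\gamma s}$, and so the same holds for $\hat p_Q$. For any two laws, $\mathrm{KL}(P\|P')\ge P(E)\log\{1/P'(E)\}-\log2$. The second term of (B.3) is thus at least $(1-o(1))(1-\delta)\gamma sT-Cs$. Let $\delta\to0$. ∎

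## Appendix C Proofs for Section 3

For $0<\omega\le1$ and $X=\mu+Z\sim N_n(\mu,I)$, put
$$
M_\omega(X)=\int_0^\infty n\omega e^{-n\omega\eta}\prod_{i=1}^nq_\eta(X_i)\,d\eta,\qquad \mathcal D(\mu,\omega)=\mathbb E\log\frac{\prod_i\phi(Z_i)}{M_\omega(X)} .
$$
Rescaling in (2.1) gives
$$
\rho_n(\theta,\hat p_{\rm H})=\mathcal D(\theta/\varepsilon,\varepsilon^\gamma)-\mathcal D(\theta,1).\tag{C.1}
$$

### C.1 Proof of Theorem 3.1

Let $S$ be a set of size $s$ containing the support of $\mu$. Let $X_S$ be $X$ with the other entries set to zero. For vectors supported in $S$, the minimum defining $K$ may be restricted to $A\subseteq S$, because $\mathrm{pen}$ is increasing.

**Regularity of $K$.** Let $A$ be a minimizer for a vector $x$ supported in $S$. Comparing $A$ with $S$ and using $\ell(t)\le t^2/4+C$ gives
$$
\sum_{i\in S\setminus A}x_i^2\le CsL,\qquad\text{and hence}\qquad\sum_{i\in S\setminus A}\ell(x_i)\le Cs\log L\tag{C.2}
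$$
by concavity of the logarithm. On $\mathbb R^S$, $K$ is a minimum of finitely many smooth functions. By (C.2), any function attaining the minimum at a point has gradient of norm at most $C\sqrt{sL}$ there. So $K$ is $C\sqrt{sL}$-Lipschitz on $\mathbb R^S$, and
$$
|\mathbb EK(X_S)-K(\mu)|\le Cs\sqrt L.\tag{C.3}
$$

**The marginal likelihood.** We claim that
$$
\omega C^{-s}e^{-K(X_S)}\le\frac{M_\omega(X)}{\prod_{i\notin S}\phi(X_i)}\le\omega C^sUe^{-K(X_S)}.\tag{C.4}
$$
For the lower bound, let $A$ be a minimizer for $X_S$ and put $k=|A|$. Restrict $\eta$ to $[k/n,(k+1)/n]$, which has prior mass at least $\omega e^{-k-1}$. Then use $q_\eta\ge c(k/n)w$ on $A$ and $q_\eta\ge e^{-C\eta}\phi$ off $A$.

For the upper bound, expand
$$
\prod_{i\in S}q_\eta(X_i)\le\sum_{A\subseteq S}(C\eta)^{|A|}\prod_{i\in A}w(X_i)\prod_{i\in S\setminus A}\phi(X_i).
$$
The map $k\mapsto\{e(s+n\eta)/k\}^k$ increases on $[0,s]$. Hence $\eta^k\le(k/n)^ke^s(1+n\eta/s)^s$ for $0\le k\le s$, and
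$$
\prod_{i\in S}q_\eta(X_i)\le C^s(1+n\eta/s)^se^{-K(X_S)}.\tag{C.5}
$$
Lemma A.2 now gives (C.4).

Since $\mathbb E\log U\le Cs\log L$, (C.3) and (C.4) yield
$$
\mathcal D(\mu,\omega)=\log(1/\omega)+K(\mu)+O(s\sqrt L).
$$
Together with (C.1), this proves the first assertion.

**The maximum risk.** Let $A$ be a minimizer for $\theta$. Bound $K(\theta/\varepsilon)$ by the average of its criterion at $A$ and at $S$, with weights $v$ and $1-v$. The quadratic terms cancel, leaving
$$
K(\theta/\varepsilon)-K(\theta)\le(1-v)\,\mathrm{pen}(s)+(1+\gamma)sT+\sum_{i\in S\setminus A}\ell(\theta_i).
$$
With (C.2), this gives the upper bound in (3.1).

Conversely, let $\theta$ have $s$ entries equal to $t=\sqrt{2vL+2}$. Then $K(\theta)\le s(vL+1)$. We also have
$$
\frac{t^2}{2v}=L+e^{2T}\ge L+3T,\qquad \ell(t/\varepsilon)\ge(1+\gamma)T,\qquad \mathrm{pen}(k)\ge kL\quad(k\le s).
$$
Hence $K(\theta/\varepsilon)\ge s\{L+(1+\gamma)T\}$, which gives the lower bound. ∎

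### C.2 Proof of Theorem 3.2

Let $\mu$ have support $S$ of size $s$, with $|\mu_i|\ge c_0\sqrt{2L}$ on $S$. Put $b=\omega+\kappa$. We show that, uniformly in $\mu$ and $\omega$,
$$
\mathcal D(\mu,\omega)=\sum_{i\in S}\mathbb E\log\frac{\phi(Z_i)}{c_*w(X_i)}+s\log\frac{enb}s+o(s)+O\Big(\log\frac1\omega\Big).\tag{C.6}
$$
The functions $\log\{w_\pm/(c_*w)\}$ are bounded and vanish at infinity. So $c_*w$ may be replaced by $w_\pm$ in (C.6).

**Upper bound.** Let $\eta_*=s/(nb)$, so that $\log(1/\eta_*)\sim L$. Apply (A.1) with $I=[\eta_*,\eta_*+1/n]$, whose prior mass is at least $\omega e^{-\omega n\eta_*-1}$.

On $I$, the null coordinates contribute at most $\kappa n\eta_*+o(s)$, by (2.4). Each signal contributes at most $\mathbb E\log[\phi(Z_i)/\{\eta_*w_-(X_i)\}]$. Since $(\omega+\kappa)n\eta_*=s$, the upper bound in (C.6) follows.

**Lower bound.** Put $j_0=s/L$. By Lemma A.1(c),
$$
q_\eta(x)\le(\eta+j_0/n)\,w_+(x)\,e^{g(x)},\qquad g(x)=\log_+\frac{n\phi(x)}{j_0w_+(x)} .
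$$
The function $g$ is at most $CL$. It eventually vanishes for $|x|\ge\frac{1+c_0}2\sqrt{2L}$. A Gaussian tail bound therefore gives $\mathbb Eg(X_i)=o(1)$ for $i\in S$.

Discretizing as in Lemma A.2,
$$
\frac{M_\omega(X)}{\prod_{i\notin S}\phi(X_i)}\le Cn^{-s}U_2\prod_{i\in S}w_+(X_i)e^{g(X_i)},\qquad U_2=\sum_{j\ge1}e^{-\omega j}(j+j_0)^s\Lambda(j/n).
$$

Fix $\delta\in(0,1/2)$. For $j\le sL^3$ we have $(n-s)H(j/n)\ge(1-\delta)\kappa j-o(s)$. Indeed, for $j\ge j_0$ this follows from Appendix A.3, since $\log(n/j)\sim L$. For $j<j_0$ it holds because $\kappa j=o(s)$. Using (A.5) for the remaining terms,
$$
\mathbb E\sqrt{U_2}\le e^{o(s)}\sum_{j\ge1}\big\{(j+j_0)^se^{-(1-\delta)bj}\big\}^{1/2}+s^{s/2}e^{-s}.
$$
Now $b\le2$ eventually, and
$$
(j+j_0)^se^{-(1-2\delta)bj}\le e^{bj_0}\Big\{\frac{s}{e(1-2\delta)b}\Big\}^s,\qquad\sum_{j\ge1}e^{-\delta bj/2}\le\frac2{\delta\omega}.
$$
Also $s^{s/2}e^{-s}\le\{s/(eb)\}^{s/2}$. Therefore
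$$
\mathbb E\log U_2\le s\log\frac{s}{e(1-2\delta)b}+o(s)+2\log\frac1\omega .
$$
Letting $\delta\to0$ proves (C.6).

**Conclusion.** As $|x|\to\infty$, $\mathbb E\,\ell(x+Z_1)=(1+\gamma)\log|x|+o(1)$. Substituting (C.6) into (C.1),
$$
\rho_n(\theta,\hat p_{\rm H})=(1+\gamma)sT+s\log\frac{\varepsilon^\gamma+\kappa}{1+\kappa}+o(s)+O(T).
$$
This is the assertion, since $\kappa\to0$, $s\to\infty$, and $T$ is bounded away from zero. ∎

### C.3 Proof of Proposition 3.1

Here constants may depend on $n$ and $\theta$. As $D_1(\theta)$ is fixed, it suffices to evaluate $D_\varepsilon(\theta)=\mathcal D(\theta/\varepsilon,\varepsilon)$.

The prior density is bounded below near $\theta$. Applying (A.1) to a cube of side $\varepsilon$ around $\theta$ gives $D_\varepsilon\le nT+O(1)$. Applying (A.1) to $\eta\in[1/2,1]$ in $M_\varepsilon$, and using (2.3), gives $D_\varepsilon\le(2s+1)T+O(1)$.

For the converse, use $q_\eta\le C(1+\eta)w$ on the support $S$. Off the support, use
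$$
q_\eta\le z(\eta)=\frac2\pi\int_0^\infty\frac{d\lambda}{(1+\lambda^2)\sqrt{1+\eta^2\lambda^2}}\le\frac{C\log(2+\eta)}{1+\eta}.
$$
Then
$$
\frac{M_\varepsilon(X)}{\prod_{i\in S}w(X_i)}\le C\varepsilon\int_0^\infty e^{-\varepsilon\eta}(1+\eta)^{2s-n}\log^n(2+\eta)\,d\eta\le C\varepsilon T^{n+1}\max(1,\varepsilon^{n-2s-1}).
$$
Since $\mathbb E\,\ell(X_i)=2T+O(1)$ for $i\in S$, we obtain $D_\varepsilon\ge\min(2s+1,n)T-O(\log T)$. ∎

## Appendix D Proofs for Section 4

Throughout this appendix, $w$, $\ell$ and $K$ are defined with $\gamma=1$.

### D.1 Proof of Theorem 4.1

Given $\beta$, the density of $\sigma_i$ is
$$
\nu_\beta(\sigma)=\frac2{\mathrm B(\beta,1/2)}\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^\beta\frac1{\sigma\sqrt{1+\sigma^2}}\le\frac{2\beta}{\sigma\sqrt{1+\sigma^2}} .
$$
For $\beta\le1$ and $\sigma\ge1$, it is at least $c\beta\sigma^{-2}$. Hence the density of $\theta_i$ is at most $C\beta t^{-2}$ for all $\beta$, and at least $c\beta w(t)$ for $\beta\le1$. Let $S$ be a set of size $s$ containing the support of $\theta$.

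**Lower bound on $D_1$.** The proof of Lemma A.1(c) bounds the marginal density of $Y_i$ by $\phi+C\beta w$. Thus (C.5) holds with $\beta$ in place of $\eta$. The likelihood ratio $\Lambda(\beta)$ of the null coordinates has mean one, so
$$
\mathbb E\int_0^\infty ne^{-n\beta}(1+n\beta/s)^s\Lambda(\beta)\,d\beta=\int_0^\infty e^{-x}(1+x/s)^s\,dx\le2^{s+1}.
$$
Jensen's inequality and (C.3) give
$$
D_1(\theta)\ge K(\theta)-Cs\sqrt L.\tag{D.1}
$$

**Upper bound on $D_\varepsilon$.** Fix $\beta\le1$, and consider one coordinate with mean $t$ at noise level $\varepsilon$. We bound its divergence in two ways.

First, its marginal density is at least $\mathbb E(1+\sigma^2/v)^{-1/2}$ times the $N(0,v)$ density. By Jensen's inequality, its divergence is at most
$$
\frac{t^2}{2v}+\frac12\mathbb E\log(1+\sigma^2/v)\le\frac{t^2}{2v}+C\beta(1+T)^2.
$$
The last step uses the bound on $\nu_\beta$ and splits the integral at $\varepsilon$ and $1$.

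Second, applying (A.1) to $[t-\varepsilon,t+\varepsilon]$ bounds the divergence by $\log(1/\beta)+\ell(t)+T+C$.

Given $A\subseteq S$ with $|A|=k$, apply (A.1) to the set where $n(1+T)^2\beta\in[k,k+1]$. Its prior mass is at least $(1+T)^{-2}e^{-k-1}$. Use the second bound on $A$ and the first elsewhere. This gives
$$
D_\varepsilon(\theta)\le\frac1{2v}\sum_{i\notin A}\theta_i^2+\sum_{i\in A}\ell(\theta_i)+\mathrm{pen}(k)+kT+Cs\log(2+T).\tag{D.2}
$$

**Conclusion.** Average (D.2) at a minimizer $A$ for $K(\theta)$ and at $S$, with weights $v$ and $1-v$. We obtain
$$
D_\varepsilon(\theta)\le K(\theta)+(1-v)\,\mathrm{pen}(s)+sT+\sum_{i\in S\setminus A}\ell(\theta_i)+Cs\log(2+T).
$$
Subtracting (D.1) and using (C.2) proves the theorem. ∎

### D.2 Proof of Proposition 4.1

Put $\eta=s/n$ and $\Delta=d_{\sqrt2\eta}-d_\eta$. By the chain rule and (2.2), a coordinate with mean $x$ has total risk
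$$
\sum_{j=0}^{J-1}\big\{d_{\sqrt2\eta}(2^{(j+1)/2}x)-d_\eta(2^{j/2}x)\big\}=d_\eta(x/\varepsilon)-d_\eta(x)+\sum_{j=1}^J\Delta(2^{j/2}x).
$$
Here $T=\frac J2\log2$. By (2.4), the null coordinates contribute $o(sT)$ in total.

By Lemma A.1, the ratio $q_\eta/q_{\sqrt2\eta}$ is at most $e^{C\eta}$ everywhere. It is at most $2^{-1/2}+o(1)$ on $|y|\ge2\sqrt L$. Hence $\Delta\le o(1)$ everywhere, and $\Delta(y)\le-\frac12\log2+o(1)$ for $|y|\ge3\sqrt L$.

Let $J'$ count the indices $1\le j\le J$ with $2^{j/2}|x|\ge3\sqrt L$. Then $\ell(x/\varepsilon)-\ell(x)\le J'\log2+C\log L$. By (2.3) and the averaging argument of Appendix B.1,
$$
d_\eta(x/\varepsilon)-d_\eta(x)\le(1-v)L+J'\log2+C\sqrt L .
$$
The risk of each signal is therefore at most
$$
(1-v)L+\tfrac12J'\log2+o(L+T)\le(1-v)L+T+o(L+T).
$$
Summing over the coordinates and using (A.2) completes the proof. ∎
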